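# The Price of Parallel Pushes in Local Graph Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

PageRank-Nibble finds a cluster near a seed vertex by pushing probability mass along edges. Pushing from many vertices at once reduces the number of iterations, but the pushes then use stale values, and more of them may be needed. We ask how much of this extra work is unavoidable. We answer to leading order for undirected graphs in the *diffusive* regime, where the best sequential order makes $\omega(\log(1/(\alpha\epsilon)))$ passes, on average, over the edges that must be visited. Here $\alpha$ is the teleportation parameter and $\epsilon$ is the tolerance.

We express the optimal sequential work $W^*$, up to a factor $1+o(1)$, as an integral along the $\ell_1$-regularization path. A second integral $H$ is within a logarithmic factor of the fewest possible iterations. For every integer $k\ge1$, there is a schedule with $(\frac{k+1}2+o(1))H$ iterations and at most $(1+\frac1k+o(1))W^*$ work. The piecewise-linear curve through these points is the exact worst-case tradeoff: it is achievable on all graphs in this regime, and no point of it can be improved on complete graphs. Our schedules are constructed offline, and the cost of finding them is not counted.

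## 1 Introduction

Given a graph and a seed vertex, a local clustering algorithm looks for a low-conductance set near the seed while examining only a small part of the graph [15]. A standard method is the PageRank-Nibble (PR-Nibble) algorithm of Andersen, Chung, and Lang [2]. It repeatedly *pushes* residual mass from a vertex to its neighbors, stops when every residual is small, and rounds the result with a sweep cut. Its guarantees hold for any order of pushes.

Shun, Roosta-Khorasani, Fountoulakis, and Mahoney [14] used this freedom to parallelize the algorithm in shared memory. Following Perozzi et al. [13], they push from all eligible vertices in each iteration. They prove that this preserves the worst-case work bound $O(1/(\alpha\epsilon))$. They also observe that it can increase the work on a given input, because a vertex cannot forward mass that arrives in the same iteration. In their experiments the number of pushes grows by a factor of up to 1.6.

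That experiment compares two particular rules, so it does not tell us whether the loss belongs to the rule or to parallelism itself. *This paper determines how much more work the best parallel push schedule needs than the best sequential one, as a function of the number of iterations allowed.* As in [14], a push costs the degree of its vertex.

Let $W^*$ be the least work of any push sequence, and let $\nu$ be the volume of the vertices that every sequence must push. We call a sequence of undirected instances ***diffusive*** if
$$\frac{W^*}{\nu\ln(1/(\alpha\epsilon))}\to\infty .$$
This holds, for example, when $\alpha$ is small and a constant fraction of the explored volume forms a low-conductance cluster (Section 4.3 gives the precise condition).

Our results use two explicit integrals $I$ and $H$, defined in Section 2. The second is our unit for counting iterations. It is at most $\frac{1+\alpha}{2\alpha}\ln(1/\epsilon)$, and every schedule needs at least $(H-1)/\ln(1/(\alpha\epsilon))$ iterations. Define
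$$\psi(c)=\frac{2c}{2c-1}\qquad\text{for } c=1,\tfrac32,2,\tfrac52,\dots,$$
and interpolate linearly between these points. For diffusive instances we prove the following.

- On all graphs, $W^*=(\frac12+o(1))I$.
- For every fixed $c\ge1$, there is a schedule with $(c+o(1))H$ iterations and work at most $(\psi(c)+o(1))W^*$. It meets the same tolerance $\epsilon$ as the sequential optimum.
- On large complete graphs with small $\alpha$ and $\epsilon$, every schedule needs $(1-o(1))H$ iterations, and $\psi(c)$ is optimal for every $c\ge1$.
- On bipartite graphs, $(1+o(1))H$ iterations and $(1+o(1))W^*$ work can be achieved together.

| Iterations, in units of $H$ | 1 | 1.5 | 2 | 3 | 5.5 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Worst-case work, in units of $W^*$ | 2 | 3/2 | 4/3 | 6/5 | 11/10 | $\to1$ |

To our knowledge, the optimal number of pushes was previously studied only for related problems on special graph families, and without its leading constant [7, 12]. Our schedules are built from exact solutions of regularized PageRank problems. They therefore establish what a push rule can achieve, and are not a faster PageRank solver.

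## 2 Preliminaries

**Graph Notation.** The graph $G(V,E)$ is finite, simple, undirected, and unweighted, with no isolated vertices. We write $d(v)$ for the degree of $v$, $\mathsf{vol}(S)$ for the sum of the degrees in $S$, and $\partial(S)$ for the edges leaving $S$. For vectors on $V$, let
$$\langle g,g'\rangle=\sum_v d(v)g(v)g'(v),\qquad \|g\|_1=\sum_v d(v)|g(v)|,\qquad \|g\|_\infty=\max_v|g(v)|.$$
Inequalities, maxima, and positive parts $(\cdot)_+$ are entrywise.

An instance consists of $G$, a seed $x$, and parameters $0<\alpha\le1/3$ and $0<\epsilon\le 1/2$ with $\epsilon<1/d(x)$. Put
$$\beta=\frac{1-\alpha}{1+\alpha}\ge\frac12,\qquad \Lambda=\ln\frac1{\alpha\epsilon}.$$
Let $Pg(v)$ be the average of $g$ over the neighbors of $v$, and let $Lg=g-\beta Pg$. The operator $L$ is self-adjoint, and
$$\langle g,Lg\rangle=(1-\beta)\langle g,g\rangle+\beta\sum_{\{v,w\}\in E}(g(v)-g(w))^2. \tag{1}$$
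All constants in $O(\cdot)$ are absolute.

**Pushes.** PR-Nibble maintains an output $\mathbf p$, initially zero, and a residual $\mathbf r$, initially a unit mass at $x$. A ***push*** of size $\delta$ at $v$, where $0<\delta\le\mathbf r[v]/d(v)$, does the following:

1. It subtracts $\delta d(v)$ from $\mathbf r[v]$.
2. It adds $(1-\beta)\delta d(v)$ to $\mathbf p[v]$.
3. It adds $\beta\delta$ to $\mathbf r[w]$ for each neighbor $w$.

The optimized rule of [14] uses the largest possible size. The original rule of [2] uses $(1+\alpha)/2$ times that size.

Let $u(v)$ be the total size of the pushes made at $v$ so far. Let $b$ equal $1/d(x)$ at $x$ and zero elsewhere, and define the monotone map
$$F(u)=b+\beta Pu .$$
Then $\mathbf p[v]=(1-\beta)d(v)u(v)$ and $\mathbf r[v]/d(v)=F(u)(v)-u(v)$.

**Parallel Model.** In one ***iteration***, a set of vertices called the frontier push simultaneously, using the residuals held at the start of the iteration. A ***schedule*** with $R$ iterations is thus a sequence $0=u^0\le u^1\le\dots\le u^R$ such that
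$$u^{i+1}\le F(u^i)\quad(0\le i<R),\qquad F(u^R)-u^R\le\epsilon .$$
The last condition is the stopping rule of PR-Nibble, with equality allowed. Pushes keep the residual nonnegative, so the first condition only needs to be checked on the frontier.

The ***work*** of a schedule is the sum of the volumes of its frontiers, and $W^*$ is the minimum work. The pushes of an iteration can also be made one at a time, so $W^*$ is attained by a sequential schedule.

**Regularization Path.** For $\rho>0$, the map $u\mapsto(F(u)-\rho)_+$ is a monotone contraction in $\|\cdot\|_\infty$. Let $U_\rho$ be its fixed point. Up to scaling, this is the $\ell_1$-regularized PageRank vector [8]. Its normalized residual is
$$F(U_\rho)-U_\rho=\min(F(U_\rho),\rho).$$
Let $S_\rho$ be the set where this residual equals $\rho$. It contains the support of $U_\rho$.

Let $t_\rho$ vanish outside $S_\rho$ and satisfy $Lt_\rho=1$ on $S_\rho$. Equivalently, $t_\rho(v)$ is the expected time until a random walk from $v$ leaves $S_\rho$ or is stopped, where each step stops it with probability $1-\beta$. On $S_\rho$ we have $1\le t_\rho\le1/(1-\beta)\le1/\alpha$. The following facts are standard for this path and for the divisible sandpile [9, 10].

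**Lemma 1.**

*(a) If $u\ge0$ and $F(u)-u\le\rho$, then $u\ge U_\rho$.*

*(b) If $\rho'<\rho$, then $S_\rho\subseteq\operatorname{supp}U_{\rho'}$ and $t_\rho\le t_{\rho'}$.*

*(c) $U_1=0$, and $U_{\rho'}-U_\rho=\int_{\rho'}^{\rho}t_\sigma\,d\sigma$.*

*Proof.* In (a) we have $u\ge(F(u)-\rho)_+$, so iterating the contraction from $u$ gives a sequence that decreases to $U_\rho$.

Applying (a) to $U_{\rho'}$ gives $U_{\rho'}\ge U_\rho$. Hence $F(U_{\rho'})\ge\rho>\rho'$ on $S_\rho$. Exit times increase with the set, which proves (b).

We have $U_1=0$ because $b\le1$. The fixed point is continuous in $\sigma$, and $S_\sigma$ is constant on each of finitely many intervals. On such an interval, $U_\sigma$ vanishes outside $S_\sigma$ and solves $LU_\sigma=b-\sigma$ on it. Its derivative is therefore $-t_\sigma$. ∎

By (a), every schedule ends with $u^R\ge U_\epsilon$. We define
$$\nu=\mathsf{vol}(\operatorname{supp}U_\epsilon),\qquad I=\int_\epsilon^1\|t_\rho\|_1\frac{d\rho}{\rho},\qquad H=\int_\epsilon^1\|t_\rho\|_\infty\frac{d\rho}{\rho}.$$
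Then $\nu\le W^*$, $I\le\nu H$, and $H\le\ln(1/\epsilon)/(1-\beta)$.

## 3 Parallel Schedules

At a high level, our schedules follow the path $U_\rho$ from $\rho=1$ down to $\rho=\epsilon$. On the path, every active vertex has normalized residual $\rho$, and pushes of that size would cost about $I$ in total. We save work by having neighbors take turns, so that a vertex holds more than $\rho$ when its turn comes.

There are two challenges. The first is to arrange the turns so that every vertex benefits, which we do in Section 3.1. The second is that different vertices must advance at different speeds, so their turns cannot stay aligned. We handle this in Section 3.2, and assemble the schedule in Section 3.3.

### 3.1 Staggering

Let $\chi$ color the vertices with elements of $\mathbb Z_k$, and suppose that the colors push in cyclic order. Define $\operatorname{age}(v,w)$ to be the number in $\{1,\dots,k\}$ congruent to $\chi(v)-\chi(w)$. When $v$ pushes, this is the number of turns since the previous push of $w$. We call $\chi$ a ***$(k,a)$-staggering*** if every vertex $v$ satisfies
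$$\sum_{w\sim v}\big(\operatorname{age}(v,w)-a\big)\le0 .$$

**Lemma 2.** *Every graph has a $(k,\frac{k+1}2)$-staggering for every $k\ge1$. Every bipartite graph has a $(2,1)$-staggering.*

*Proof.* Give an edge $\{v,w\}$ the score $A(k-A)$, where $A=\operatorname{age}(v,w)$. The score does not depend on the order of the endpoints. Choose $\chi$ to maximize the total score.

Decreasing $\chi(v)$ by one replaces each age $A$ at $v$ by $A-1$, where $0$ and $k$ have the same score. The total changes by $\sum_{w\sim v}(2\operatorname{age}(v,w)-k-1)$, so this sum is at most zero.

For a bipartite graph, use a proper 2-coloring. ∎

For $k=2$, this is the familiar argument about locally maximum cuts.

**Example.** Take a large complete graph with three equal color classes, and let $\beta$ be close to 1. Suppose that the classes have normalized residuals $3h$, $2h$, and $h$. The first class pushes all of its residual, and every vertex receives about $h$. The residuals become about $h$, $3h$, and $2h$, so the pattern repeats.

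The mean residual is $\rho=2h$, but each push has size $\frac32\rho$. With $k$ classes the size is $\frac{2k}{k+1}\rho$, which approaches $2\rho$.

### 3.2 A Single Stage

We now show how to traverse a short piece of the path. Let $(k,a)$ be a pair supplied by Lemma 2 for $G$, and hence for all of its subgraphs. In both cases of that lemma, $1\le a\le k\le2a$.

**Lemma 3.** *Let $0<\eta\le1/2$ and $\epsilon<\rho'<\rho\le1$, and suppose that $\ell=\rho-\rho'\le2\eta^4\rho'$. Write $t=t_\rho$ and $t'=t_{\rho'}$. Pushes can take $U_\rho$ to $U_{\rho'}$ in at most*
$$(1+O(\eta))\,a\,\frac{\ell}{\rho'}\|t'\|_\infty+O(1)$$
*iterations, with work at most*
$$\frac{\ell}{\rho'}\Big[\Big(\frac ak+O(\eta)\Big)\|t'\|_1+O(\eta^{-3})\|t'-t\|_1\Big]+O(\nu/\eta^3).$$

The proof runs two plans together. The *main plan* makes large staggered pushes, but it may fall behind at some vertices. The *backup plan* makes small pushes and always finishes on time. We take their entrywise maximum, as one does with subsolutions in Perron's method.

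*Proof.* Put $S=S_\rho$ and
$$h=\frac{(1-\eta)\rho'}{a},\qquad m=\max\Big(1,\Big\lceil\frac{e^\eta\ell\|t'\|_\infty}{h}\Big\rceil\Big),\qquad m'=\lceil2\eta^2m\rceil .$$
Note that $kh\le2\rho'$. We use $m+m'$ iterations, which is within the stated bound.

**Bands.** We first group vertices of similar speed. For $\xi\in[0,1)$ and $v\in S$, round $t(v)$ up to the nearest number $\hat t(v)$ of the form $e^{\eta(j+\xi)}$ with $j\in\mathbb Z$. A *band* consists of all vertices with a given value of $\hat t$. Let $\kappa(v)$ count the neighbors of $v$ that lie in $S$ but in another band.

For uniformly random $\xi$, an edge $\{v,w\}$ inside $S$ joins different bands with probability at most $\min(1,|\ln t(v)-\ln t(w)|/\eta)$. This probability times $t(v)+t(w)$ is at most $3|t(v)-t(w)|/\eta$. To check this, consider separately whether or not the two values are within a factor of 2.

By (1), the sum of $(t(v)-t(w))^2$ over all edges is at most $\langle t,Lt\rangle/\beta\le2\|t\|_1$. There are at most $\nu/2$ edges inside $S$. By Cauchy–Schwarz, we can therefore fix $\xi$ so that
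$$\sum_{v\in S}t(v)\kappa(v)\le\frac3\eta\sqrt{\nu\|t\|_1}. \tag{2}$$
Choose a $(k,a)$-staggering $\chi$ of the subgraph induced by each band.

**Correction.** Vertices near the boundary of a band will hold back some mass. Let $D$ vanish outside $S$ and satisfy
$$D=\big(\beta PD+2\rho'\kappa/d-\eta\rho'\big)_+\quad\text{on }S.$$
Such a vector exists by contraction. Let $B$ be its support. Then
$$LD\ge2\rho'\kappa/d-\eta\rho'\quad\text{on }S, \tag{3}$$
with equality on $B$. Outside $B$ we have $LD\le0$. Consequently,
$$0\le\|D\|_1=\langle Lt,D\rangle=\langle t,LD\rangle\le\rho'\sum_{v\in B}t(v)\big(2\kappa(v)-\eta d(v)\big).$$
Together with (2), this gives
$$\sum_{v\in B}d(v)t(v)\le\frac6{\eta^2}\sqrt{\nu\|t\|_1}\le3\eta^2\|t\|_1+\frac{3\nu}{\eta^6}. \tag{4}$$

**Main plan.** For $v\in S$ and $0\le i\le m$, define the clock
$$\theta_v(i)=\frac{i\ell\,\hat t(v)}{mh}.$$
Vertices in the same band share a clock, and each clock advances by at most 1 per iteration. Let $N_v(i)$ be the largest integer that is at most $\theta_v(i)$ and congruent to $\chi(v)$ modulo $k$. Set
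$$z^i(v)=U_\rho(v)+h\frac{t(v)}{\hat t(v)}N_v(i)-D(v).$$
Outside $S$ set $z^i=0$, and for $i>m$ set $z^i=z^m$. For $i\le m$ we can write
$$z^i=X^i-e^i-D,\qquad\text{where } X^i=U_\rho+\frac{i\ell}{m}t .$$
The error $e^i$ vanishes outside $S$, and on $S$ it satisfies
$$0\le e^i(v)\le h\big(\theta_v(i)-N_v(i)\big)\le kh .$$
Thus $z^i$ is nondecreasing in $i$, $z^0\le U_\rho$, and $z^i\le U_\rho+\ell t\le U_{\rho'}$.

We claim that
$$z^{i+1}(v)>z^i(v)\quad\Longrightarrow\quad z^{i+1}(v)\le F(z^i)(v). \tag{5}$$
Suppose that $z$ increases at $v$, and write $\theta=\theta_v(i)$ and $N=N_v(i+1)$. Then $N-1\le\theta<N$. It follows that $N_w(i)=N-\operatorname{age}(v,w)$ for each neighbor $w$ in the same band.

We have $z^{i+1}(v)\le X^i(v)+h(N-\theta)-D(v)$. Also, $F(X^i)-X^i=\rho-i\ell/m\ge\rho'$ on $S$. Therefore
$$F(z^i)(v)-z^{i+1}(v)\ge\rho'+LD(v)-\frac1{d(v)}\sum_{w\sim v}\big[h(N-\theta)+e^i(w)\big].$$
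The term in brackets is at most

- $h\cdot\operatorname{age}(v,w)$ if $w$ is in the same band as $v$;
- $h\le ah$ if $w\notin S$;
- $(k+1)h\le ah+2\rho'$ if $w$ is in another band.

Since $\chi$ is a staggering, the average of these terms is at most $(1-\eta)\rho'+2\rho'\kappa(v)/d(v)$. Now (3) proves (5).

**Backup plan.** This plan follows the true path after a delay of $m'$ iterations. For $0\le i\le m+m'$, let $\sigma_i=\rho-\ell(i-m')_+/m$. Let $g^i(v)$ be $U_{\sigma_i}(v)$ rounded down to the grid $U_{\rho'}(v)+\eta\rho'\mathbb Z$. Then $g^i$ is nondecreasing in $i$, $g^0\le U_\rho$, and $g^{m+m'}=U_{\rho'}$.

By Lemma 1,
$$U_{\sigma_{i+1}}-U_{\sigma_i}\le\frac{\ell\|t'\|_\infty}{m}\le(1-\eta)\rho',$$
so $g^i\ge U_{\sigma_{i+1}}-\rho'$. If $g^{i+1}(v)>0$, then $U_{\sigma_{i+1}}(v)>0$, and hence
$$g^{i+1}(v)\le F(U_{\sigma_{i+1}})(v)-\sigma_{i+1}\le F(g^i)(v). \tag{6}$$

**Combining the plans.** Let $u^i=\max(U_\rho,z^i,g^i)$. This sequence is nondecreasing, starts at $U_\rho$, and ends at $U_{\rho'}$. Whenever it increases at $v$, either (5) or (6) applies to the new value. Since $F$ is monotone, $u^{i+1}(v)\le F(u^i)(v)$, so every push is allowed.

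**Work.** The main plan changes at $v$ at most $\theta_v(m)/k+1$ times. The pushes with $u^{i+1}(v)=z^{i+1}(v)$ therefore cost at most
$$\frac{e^\eta}{1-\eta}\cdot\frac ak\cdot\frac\ell{\rho'}\|t\|_1+\nu .$$

Call the remaining pushes *backup pushes*. They occur only in $\operatorname{supp}U_\epsilon$. At a vertex $v$ they end on distinct grid points in $(U_\rho(v),U_{\rho'}(v)]$, so there are at most $\ell t'(v)/(\eta\rho')+1$ of them.

Call $v$ *good* if
$$v\in S\setminus B,\qquad t'(v)\le(1+\eta^2)t(v),\qquad \eta^2\ell t(v)\ge2\rho' .$$
For a good vertex and $i\le m$, we have $z^i(v)\ge U_\rho(v)+(i/m-\eta^2)\ell t(v)$. For $i\le m'$ we have $g^i\le U_\rho$, and for $m'\le i\le m$,
$$g^i(v)\le U_\rho(v)+(i/m-2\eta^2)(1+\eta^2)\ell t(v)\le z^i(v).$$
So a good vertex makes no backup push in the first $m$ iterations. It is then within $2\eta^2\ell t(v)$ of its final value, and makes at most $2\eta\ell t(v)/\rho'+1$ further pushes.

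We split the other vertices of $\operatorname{supp}U_\epsilon$ into three classes and bound the sum of $d(v)t'(v)$ over each.

- Those with $t'(v)>(1+\eta^2)t(v)$ contribute at most $2\eta^{-2}\|t'-t\|_1$.
- The remaining vertices of $B$ contribute at most $6\eta^2\|t\|_1+6\nu/\eta^6$, by (4).
- All the rest have $t'(v)\le4\rho'/(\eta^2\ell)$, and contribute at most $4\nu\rho'/(\eta^2\ell)$.

Multiplying by $\ell/(\eta\rho')$, and using $\ell/\rho'\le2\eta^4$ and $t\le t'$, gives the stated work bound. ∎

### 3.3 The Complete Schedule

Joining the stages gives the following theorem, which holds without the diffusive assumption.

**Theorem 1.** *For every instance, every real $c\ge1$, and every $0<\eta\le1/2$, there is a schedule with at most $(1+O(\eta))cH+O(\Lambda/\eta^4)$ iterations and work at most*
$$\Big(\frac{\psi(c)}2+O(\eta)\Big)I+O(\nu\Lambda/\eta^7).$$
*If $G$ is bipartite, the same holds with both $c$ and $\psi(c)$ replaced by 1.*

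*Proof.* Let $\rho_j=\epsilon+(1-\epsilon)(1-\eta^4)^j$, and put $\ell_j=\rho_{j-1}-\rho_j$ and $w_j=\ell_j/\rho_j$. Then
$$w_j\le2\eta^4,\qquad \ell_{j+1}=(1-\eta^4)\ell_j,\qquad w_{j+1}\ge(1-\eta^4)w_j .$$

Write $c=(1-\gamma)\frac{k+1}2+\gamma\frac{k+2}2$ with $k\ge1$ an integer and $0\le\gamma<1$. For $j=1,\dots,J$, where $J=\lceil\Lambda/\eta^4\rceil$, split $[\rho_j,\rho_{j-1}]$ into pieces of lengths $(1-\gamma)\ell_j$ and $\gamma\ell_j$. Apply Lemma 3 with $k$ colors on the first piece, and with $k+1$ colors on the second if it is nonempty.

Write $\tau_j=\|t_{\rho_j}\|_1$. By the monotonicity of $t_\rho$, the two pieces together take at most $(1+O(\eta))c\,w_j\|t_{\rho_j}\|_\infty+O(1)$ iterations. Their work is at most
$$\Big(\frac{\psi(c)}2+O(\eta)\Big)w_j\tau_j+O(\eta^{-3})\,w_j(\tau_j-\tau_{j-1})+O(\nu/\eta^3).$$

For either norm, $\|t_\rho\|/\rho$ is nonincreasing in $\rho$, so
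$$w_j\|t_{\rho_j}\|\le\frac1{1-\eta^4}\int_{\rho_{j+1}}^{\rho_j}\|t_\rho\|\frac{d\rho}\rho .$$
The sums of these terms over all $j\ge1$ are thus at most $I/(1-\eta^4)$ and $H/(1-\eta^4)$, respectively. Summation by parts gives
$$\sum_{j\ge1}w_j(\tau_j-\tau_{j-1})\le\sum_{j\ge1}(w_j-w_{j+1})\tau_j\le\eta^4\sum_{j\ge1}w_j\tau_j\le2\eta^4I .$$
So we reach $U_{\rho_J}$ within the stated bounds.

Finally, $\rho_J-\epsilon\le\alpha\epsilon$, which implies $U_\epsilon-U_{\rho_J}\le\epsilon$. On the support of $U_\epsilon$ we therefore have $U_\epsilon=F(U_\epsilon)-\epsilon\le F(U_{\rho_J})$. One more iteration, of work at most $\nu$, reaches $U_\epsilon$, which satisfies the stopping rule.

For bipartite graphs, use $(k,a)=(2,1)$ throughout. ∎

## 4 Lower Bounds

We now show that $I/2$ is the correct sequential benchmark on every diffusive instance, and that $\psi$ cannot be lowered.

### 4.1 Work

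The proof uses the quadratic objective that underlies the coordinate-descent view of pushes [3, 8]. A large push gains a large amount of this objective, and the total available gain is limited. To obtain the exact constant, we apply this limit above every point of the regularization path at once.

**Theorem 2.** *Every instance satisfies $W^*\ge\frac12\big(I-\nu\ln(1/\epsilon)\big)$.*

*Proof.* Take a sequential schedule with work $W^*$ and final vector $u\ge U_\epsilon$. For $y\ge0$, let
$$\lambda_v(y)=\min\{\rho\ge\epsilon: U_\rho(v)\le y\}.$$
As a function of $\rho$, $U_\rho(v)$ is piecewise linear, with slope at most $-1$ wherever it is positive. Hence $\lambda_v$ is continuous, piecewise linear, and nonincreasing. It takes values in $[\epsilon,1]$ and equals $\epsilon$ for $y\ge U_\epsilon(v)$. Substituting $y=U_\rho(v)$ gives
$$I=\sum_vd(v)\int_0^{U_\epsilon(v)}\frac{dy}{\lambda_v(y)}. \tag{7}$$

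Let $\mathcal E(g)=\langle b,g\rangle-\frac12\langle g,Lg\rangle$. This function is concave, and its derivative in coordinate $v$ is $d(v)\,(F(g)-g)(v)$.

Fix $\rho\ge\epsilon$. Integrating along the path gives $\mathcal E(U_\epsilon)-\mathcal E(U_\rho)=\int_\epsilon^\rho\sigma\|t_\sigma\|_1\,d\sigma$. Concavity gives $\mathcal E(u)-\mathcal E(U_\epsilon)\le\epsilon\|u-U_\epsilon\|_1$. Adding these and making the same substitution,
$$\mathcal E(u)-\mathcal E(U_\rho)\le\sum_vd(v)\int_{U_\rho(v)}^{u(v)}\lambda_v(y)\,dy. \tag{8}$$

Next follow the vectors $\max(u^i,U_\rho)$, which go from $U_\rho$ to $u$. Suppose that a push raises coordinate $v$ of $u^i$ from $y_0$ to $y_1$. Then $y_1\le F(\max(u^i,U_\rho))(v)$, and the right side does not depend on coordinate $v$. So the push increases $\mathcal E(\max(u^i,U_\rho))$ by at least
$$d(v)\int_{y_0}^{y_1}(y_1-y)\,\mathbf 1[y\ge U_\rho(v)]\,dy .$$
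The condition $y\ge U_\rho(v)$ is equivalent to $\rho\ge\lambda_v(y)$. Comparing with (8), we get
$$\sum_{\text{pushes}}d(v)\int_{y_0}^{y_1}\big(y_1-y-\lambda_v(y)\big)\,\mathbf 1[\rho\ge\lambda_v(y)]\,dy\le0 .$$

Multiply by $2\rho^{-3}$ and integrate over $\rho\ge\epsilon$. This replaces the indicator by $\lambda_v(y)^{-2}$. With $s=(y_1-y)/\lambda_v(y)$, the result is
$$\sum_{\text{pushes}} d(v)\int_{y_0}^{y_1}(s-1)\frac{dy}{\lambda_v}\le0.$$
By (7), it follows that
$$I\le\sum_{\text{pushes}}d(v)\int_{y_0}^{y_1}\frac{dy}{\lambda_v}\le\sum_{\text{pushes}}d(v)\int_{y_0}^{y_1}(2-s)_+\frac{dy}{\lambda_v}.$$

Within one push, $dy/\lambda_v=-ds+s\,d\ln(1/\lambda_v)$, and $s$ ends at zero. We have $\int_0^\infty(2-s)_+\,ds=2$ and $s(2-s)_+\le1$. The last integral is therefore at most
$$2+\ln\frac{\lambda_v(y_0)}{\lambda_v(y_1)} .$$
Over the pushes at $v$, the logarithms telescope to at most $\ln(1/\epsilon)$. They vanish if $U_\epsilon(v)=0$. Thus $I\le2W^*+\nu\ln(1/\epsilon)$. ∎

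### 4.2 Iterations

**Theorem 3.** *Every schedule has at least $(H-1)/\Lambda$ iterations.*

*Proof.* Let $\rho>\epsilon$. Since $F(U_\rho)\le U_\rho+\rho$, we have $u^{i+1}-U_\rho\le\beta P(u^i-U_\rho)+\rho$. By induction, $u^R\le U_\rho+R\rho$.

On the other hand, $u^R\ge U_\epsilon\ge U_\rho+(\rho-\epsilon)t_\rho$. Hence $\|t_\rho\|_\infty/\rho\le R/(\rho-\epsilon)$. Use this bound for $\rho\ge(1+\alpha)\epsilon$, and use $\|t_\rho\|_\infty\le1/\alpha$ for smaller $\rho$. Integrating gives $H\le1+R\Lambda$. ∎

### 4.3 Diffusive Instances

Combining Theorems 1 and 2 lets us compare our schedules with the sequential optimum.

**Theorem 4.** *Every instance satisfies*
$$\Big|W^*-\frac I2\Big|=O\big(\nu\Lambda+I^{7/8}(\nu\Lambda)^{1/8}\big).$$
*Along any sequence of instances with $W^*/(\nu\Lambda)\to\infty$, the following hold.*

*(a) $W^*=(\frac12+o(1))I$.*

*(b) For every $c\ge1$, there are schedules with at most $(1+o(1))cH$ iterations and at most $(\psi(c)+o(1))W^*$ work. The error terms are uniform in $c$.*

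*(c) If the graphs are bipartite, there are schedules with at most $(1+o(1))H$ iterations and $(1+o(1))W^*$ work.*

*Proof.* Take $\eta=\min(1/2,(\nu\Lambda/I)^{1/8})$. Theorem 1 with $c=\lceil1/\eta\rceil$, together with Theorem 2, gives the first bound.

If $W^*/(\nu\Lambda)\to\infty$, that bound forces $I/(\nu\Lambda)\to\infty$. So $\eta\to0$, and (a) follows. The additive terms in Theorem 1 are then negligible, because
$$\nu\Lambda/\eta^7=\eta I,\qquad \Lambda/\eta^4=\eta^4I/\nu\le\eta^4H .$$
This proves (b) and (c). ∎

**Good clusters.** Suppose that a nonempty set $C\subseteq S_{2\epsilon}$ has $|\partial(C)|\le\phi\,\mathsf{vol}(C)$. For $\rho\le2\epsilon$, Cauchy–Schwarz and (1) give
$$\mathsf{vol}(C)^2=\langle\mathbf 1_C,Lt_\rho\rangle^2\le\langle\mathbf 1_C,L\mathbf 1_C\rangle\langle t_\rho,Lt_\rho\rangle\le(2\alpha+\phi)\,\mathsf{vol}(C)\,\|t_\rho\|_1 .$$
Hence $I\ge\mathsf{vol}(C)\ln2/(2\alpha+\phi)$. By Theorem 2, the instances are diffusive whenever $\mathsf{vol}(C)=\Omega(\nu)$ and $\alpha+\phi=o(1/\Lambda)$.

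### 4.4 Complete Graphs

The next theorem matches Theorem 4(b) for every fixed $c$. The corners of $\psi$ arise because a vertex waits a whole number of iterations between pushes.

**Theorem 5.** *Let $G$ be the complete graph on $n$ vertices, where $n\to\infty$, $\alpha\ln n\to0$, and $\epsilon\le1/(2n(n-1))$. These instances are diffusive, and every schedule has at least $(1-o(1))H$ iterations. For fixed $c\ge1$, every schedule with at most $(c+o(1))H$ iterations has work at least $(\psi(c)-o(1))W^*$.*

*Proof.* Put
$$T=\frac1{1-\beta}\ln\frac1{\epsilon n(n-1)} .$$
The assumptions imply $\beta\to1$, $\ln n=o(T)$, and $\Lambda=o(T)$.

The total residual mass is at most 1, so $S_\rho\ne V$ when $\rho>1/(n(n-1))$. A nonempty $S_\rho$ contains $x$, and by symmetry it contains all or none of the other vertices. For such $\rho$ we therefore have $S_\rho\subseteq\{x\}$ and $t_\rho\le1$. It follows that
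$$H\le T+2\ln n=(1+o(1))T. \tag{9}$$

Consider a schedule with $R$ iterations and $M$ pushes, whose work is $(n-1)M$. Define
$$f^i=F(u^i)-u^i,\qquad \mu_i=\sum_vf^i(v),\qquad \delta_i(v)=\frac{u^i(v)-u^{i-1}(v)}{\mu_{i-1}},\qquad q_i=\sum_v\delta_i(v).$$
Then $0\le q_i\le1$, and
$$\mu_i=\big(1-(1-\beta)q_i\big)\mu_{i-1}\ge\beta^{q_i}\mu_{i-1}.$$
Since $\mu_0=1/(n-1)$ and $\mu_R\le n\epsilon$, the sum $Y=\sum_iq_i$ satisfies
$$R\ge Y\ge\frac{(1-\beta)T}{\ln(1/\beta)}=(1-o(1))T .$$
With (9), this proves the claim about iterations.

For each vertex $v$, cut the iterations into *blocks*. A block starts at iteration 1 and at each iteration in which $v$ pushes. Over all vertices there are at most $M+n$ blocks, and their lengths sum to $nR$.

Let $y_i(v)=q_i-\delta_i(v)$. In iteration $i$, the pushes of other vertices add $\beta\mu_{i-1}y_i(v)/(n-1)$ to the normalized residual of $v$. This amount stays at $v$ for the rest of the block. Since $\mu_i$ is nonincreasing,
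$$\frac{f^i(v)}{\mu_i}\ge\frac\beta{n-1}\sum_{\substack{i'\le i\\ i'\text{ in the block of }i}}y_{i'}(v).$$

Multiply by $y_i(v)$ and sum over $v$ and $i$. The left side is at most $Y$, because $y_i(v)\le q_i$. On the right, consider a block of length $j$ whose values $y_i(v)$ sum to $y$. Apart from the factor $\beta/(n-1)$, it contributes
$$\frac12\Big(y^2+\sum_i y_i(v)^2\Big)\ge\frac{j+1}{2j}\,y^2 .$$
We conclude that
$$\sum_{\text{blocks}}\frac{j+1}{2j}\,y^2\le\frac{(n-1)Y}\beta,\qquad\text{while}\qquad\sum_{\text{blocks}}y=(n-1)Y .$$
By Cauchy–Schwarz,
$$\sum_{\text{blocks}}\frac{2j}{j+1}\ge\beta(n-1)Y\ge(1-o(1))nT. \tag{10}$$

Each term on the left is at most 2, so $W^*\ge(\frac12-o(1))n(n-1)T$. The instances are therefore diffusive. Theorem 4(a), the bound $I\le\nu H$, and (9) now give
$$W^*=\big(\tfrac12+o(1)\big)n(n-1)T. \tag{11}$$

Finally, suppose that $R\le(c+o(1))H$, and let $k=\lfloor2c\rfloor-1$. The function $2j/(j+1)$ is concave. At positive integers it is therefore at most the line through its values at $k$ and $k+1$:
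$$\frac{2j}{j+1}\le\frac{2j}{(k+1)(k+2)}+\frac{2k}{k+2}.$$
Substituting into (10) gives
$$(1-o(1))nT\le\frac{2nR}{(k+1)(k+2)}+\frac{2k}{k+2}(M+n).$$
By (9), this rearranges to
$$M\ge\Big(\frac{k+2}k-\frac{2c}{k(k+1)}-o(1)\Big)\frac{nT}2 .$$
Apart from the $o(1)$ term, the expression in parentheses is linear in $c$. It equals $\frac{k+1}k$ at $c=\frac{k+1}2$ and $\frac{k+2}{k+1}$ at $c=\frac{k+2}2$, so it is $\psi(c)$. Comparing with (11) finishes the proof. ∎

**Full pushes.** Our schedules sometimes push only part of a residual. If we keep their frontiers and apply the optimized rule of [14], the vectors $u^i$ can only increase, by induction and the monotonicity of $F$. The final residual may then exceed the tolerance, but we still have $u^R\ge U_\epsilon$. The output is thus at least as close to the PageRank vector in every coordinate.

The lower bounds also need only $u^R\ge U_\epsilon$. In Theorem 5 this condition implies $\mu_R\le n\epsilon$, because the total residual decreases as $u$ increases. So if the goal is stated as $u^R\ge U_\epsilon$, all of our theorems hold for the optimized rule alone.

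## 5 Other Related Work

The closest earlier results that we know concern a different stopping rule. Paterson et al. [12] prove a cubic lower bound on the number of moves needed to spread mass along a line. Florescu, Peres, and Rácz [7] study the fewest topplings that carry a constant amount of mass to distance $n$. They show that it is $\Theta(n^{d+2})$ on $\mathbb Z^d$, and also treat combs, trees, and certain graphs on which the walk has positive speed. These results are sequential.

Sequential and simultaneous pushes are local versions of the Gauss–Seidel and Jacobi methods. Young [16] showed that Gauss–Seidel converges twice as fast as Jacobi for consistently ordered matrices. Multicolor orderings are a classical way to parallelize such methods [1], and Lemma 2 follows that idea, although its colorings need not be proper. Those analyses concern sweeps over all variables. Our benchmark may visit each vertex at its own changing frequency.

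Boldi and Vigna [4] discuss FIFO and priority orders for pushes, and Chen et al. [5] study postponed pushes and over-relaxation. Recent algorithms improve the worst-case work for local PageRank to $\tilde O(1/(\sqrt\alpha\,\epsilon))$ [6, 17] and, with idealized linear-system solves, to $\epsilon^{-1-o(1)}$ [11]. Over-relaxation, momentum, and linear-system solves are not pushes in our sense, so our lower bounds do not apply to them.

## 6 Conclusion

For diffusive instances on undirected graphs, we have determined the optimal work of PR-Nibble to leading order, and the exact worst-case cost of limiting its iterations. With about $H$ iterations the work at most doubles, and with about $\frac{k+1}2H$ iterations it grows by at most a $1/k$ fraction. Complete graphs pay this price in full, and bipartite graphs pay none of it.

Two questions remain open. One is whether a simple rule that reads only the current residuals can attain the curve $\psi$. The other is the exact tradeoff outside the diffusive regime, where a typical vertex is pushed only a few times.
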